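# Characterizing Super-Teachable Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who knows the target can often improve a learner by withholding part of an i.i.d. training set. Ma et al. (2018) call such learners *super-teachable* and ask which learners have this property. We answer the question for arbitrary learners and distributions, in terms of the number $M$ of subsets the teacher may choose from. There are only two obstructions: accurate samples contain a rare *witness* of $O(\log M)$ points, or they are too unlikely to appear in $M$ attempts. Counting witnesses in expectation determines the required sample size up to a factor of order $\log\log M$ and a polynomial change in $M$. This factor is sharp. For learners without influential sets of constant size, the criterion reduces to a property of the limiting risk. We apply it to 0–1 loss minimization and high-dimensional least squares, and exhibit an asymptotically normal estimator that is not super-teachable.

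## 1 Introduction

A learner may do far better on a well-chosen part of its data than on all of it. Selecting $k$ out of $n$ observations lowers the error of a Gaussian mean from $n^{-1/2}$ to about $n^{-k}$, and two selected points lower the error of a large-margin threshold from $n^{-1}$ to $n^{-2}$. Yet no subset helps the maximum likelihood estimator of the endpoint of an interval (Ma et al., 2018).

Ma et al. (2018) leave open which learners admit such *super-teaching*. They conjecture that likelihood-type estimators do under the usual conditions for asymptotic normality. Barak-Pelleg and Berend (2026) extend the positive results to further estimators, including non-regular and heavy-tailed models. These results use the form of the estimator at hand. To our knowledge, no criterion applies to an arbitrary learner.

We give such a criterion. It rests on one observation: if a sample is accurate, then a few of its points usually suffice to make many subsamples of an *independent* dataset accurate. The dimension, the sample size and the form of the learner play no role.

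**Contributions.** Our results are as follows.

1. **A characterization.** We give a necessary and sufficient condition for super-teachability at every budget, and show that random search is a universal teacher (Theorem 1).
2. **A first-moment criterion.** A union bound determines the sample size needed for teaching, up to a sharp factor of order $\log\log M$ (Theorem 2).
3. **A test based on influence.** A learner is super-teachable if its rescaled risk comes arbitrarily close to zero with positive limiting probability and no constant-size set moves it (Theorem 3 and Corollary 3). This covers non-Gaussian limits and non-standard rates.

**Outline.** Section 2 states the problem and reviews related tools. Section 3 proves the main results, and Section 4 applies them. Section 5 discusses limitations, and Section 6 concludes. Four lemmata are proved in the Appendix.

## 2 Preliminaries and Background

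Three situations show what a general criterion has to separate.

- **Averaging:** the error of a sample mean is shared among all points, and it changes from one subsample to the next.
- **Boundary estimation:** the sample maximum is accurate only if some point lies near the endpoint. Selection cannot create that point.
- **Concentration:** the error of a high-dimensional estimator may be so concentrated that no subsample does much better than the others.

We show that the last two situations, suitably generalized, account for every failure of teaching.

### 2.1 Formal Problem Statement

Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$ on a measurable space. A *sample* is a finite multiset, and $Z_S$ is the sample with index set $S$. A learner enters only through the risk $R(T)\in[0,\infty]$ of the hypothesis that it returns on a sample $T$, such as an excess loss or a distance to the target. We assume that $R$ is measurable and set $R(\emptyset)=\infty$. Given a level $\varepsilon$, a sample is *good* if $R(T)\le\varepsilon$.

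**Definition (Super-teaching).** A teacher with *budget* $M$ has index sets $S_1,\dots,S_M\subset[n]$, chosen independently of the data, and presents the $Z_{S_j}$ of lowest risk. The best success probability is
$$
p_\varepsilon(n,M)=\max_{S_1,\dots,S_M}\mathbb P\big(\text{some } Z_{S_j}\text{ is good}\big).
$$
The learner is *super-teachable with budget* $M_n$ if there are such teachers and a sequence $c_n\to0$ with $\min_jR(Z_{S_j})\le c_nR(Z_{[n]})$ with probability tending to one.

Budget $2^n$ gives the unrestricted teacher of Ma et al. (2018), and "super-teachable" without qualification refers to this case. A teacher who keeps at most $k$ points, or deletes at most $k$ points, has budget at most $(n+1)^k$. The function $p_\varepsilon$ is nondecreasing in $n$ and $M$, and randomizing the index sets does not increase it.

**Research Question.** Which properties of $R$ on ordinary i.i.d. samples decide whether a teacher can succeed?

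### 2.2 Thresholds vs. Budgets

Having a good subsample is an increasing property, so the theory of thresholds is relevant. Friedgut (1999), with an appendix by Bourgain, and Hatami (2012) relate coarse thresholds to configurations of bounded size. Park and Pham (2024), building on Alweiss et al. (2021) and Frankston et al. (2021), prove the Kahn–Kalai conjecture. It states that a first-moment bound locates any threshold up to a factor $O(\log \ell)$, where $\ell$ bounds the size of the minimal sets.

Good samples often have size proportional to $n$, so this factor is $\log n$. That loss can exceed the entire gain from teaching. The conclusion is also that *one* good subsample exists, whereas a teacher with a budget needs many. We remove the dependence on the size of good samples and count them.

### 2.3 Setting

We write $V+D$ for the union of samples with multiplicity. Subsamples are always counted by their index sets. Let $\varphi_m(H)$ be the fraction of the $m$-point subsamples of $H$ that are good. All families of samples constructed below are defined by finitely many measurable conditions. Logarithms are natural unless a base is shown.

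*Random search* with sizes $m_1,\dots,m_M$ runs independent trials. Each trial draws $j$ uniformly and then a uniform $m_j$-point subsample.

The learner has *rate* $r_n$ if both $R(Z_{[n]})/r_n$ and its reciprocal are bounded in probability, where $r_n\downarrow0$ and $\inf_n r_{2n}/r_n>0$. Such a learner is super-teachable with budget $M_n$ exactly when
$$
p_{\varepsilon_n}(n,M_n)\to1\quad\text{for some }\varepsilon_n=o(r_n).\tag{1}
$$
Indeed, one can take $\varepsilon_n=\sqrt{c_n}\,r_n$ in one direction and $c_n=\sqrt{\varepsilon_n/r_n}$ in the other.

## 3 Proposed Approach

Our main tool transfers a property of one sample to an independent sample at the price of a few points.

**Proposition 1 (Transfer).** *Let $G$ be any measurable family of $m$-point samples, and let $\varphi(H)$ be the fraction of the $m$-point subsamples of $H$ that lie in $G$. Let $A$ and $V$ be independent i.i.d. samples of sizes $m$ and $v\ge10m$. For every $t\ge1$,*
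$$
\mathbb P\Big(A\in G,\ \text{ and }\ 2^{|D|}>t\,\varphi(V+D)\text{ for all }D\subset A\Big)\le t^{-1/4}.
$$

The proof deletes random points one at a time and tracks a count through entropy, as in Johansson et al. (2008). It lets an exponent vary along the process, as in proofs of reverse hypercontractivity (Mossel et al., 2013). The added ingredient is the option to keep a point at a fixed price.

*Proof.* Draw an i.i.d. sample $Y$ of size $v+m$ and delete $m$ uniformly random points, one after another. The deleted and the remaining points have the joint law of $(A,V)$. Condition on $Y$, so that $\mathbb P(A\in G\mid Y)=\varphi(Y)$. We may assume that $\varphi(Y)>0$. For $U\subset Y$ with $|U|\ge v$, define
$$
K(U)=\min_{D\subset Y\setminus U}\frac{2^{|D|}}{\varphi(U+D)}\in[1,\infty).
$$

Fix $U$ with $|U|>v$, let $D$ attain the minimum, and put $H=U+D$. For $i\in H$, let $x_i=1-\varphi(H\setminus i)/\varphi(H)$. For $i\in U$, both $D+i$ and $D$ are candidates in the definition of $K(U\setminus i)$. Hence
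$$
\frac{K(U\setminus i)}{K(U)}\le\min\Big\{2,\frac1{1-x_i}\Big\}\le1+x_i+2x_i^2 .
$$
For the second inequality, use $1/(1-x)=1+x+x^2/(1-x)$ when $x\le1/2$, and the bound $2$ otherwise.

Lemma 1 gives $\sum_{i\in U}x_i=-\sum_{i\in D}x_i\le|D|/9$ and $\sum_{i\in H} x_i^2\le\frac52\log(1/\varphi(H))$. Since $\log K(U)=|D|\log2+\log(1/\varphi(H))$, we obtain
$$
\frac1{|U|}\sum_{i\in U}K(U\setminus i)\le K(U)\Big(1+\frac5v\log K(U)\Big)\le K(U)^{1+5/v}.
$$

Let $U_j$ be the set that remains when $v+j$ points are left, and put $a_j=\frac12(1+5/v)^j$. For $j\le m$ we have $a_j\le e^{1/2}/2<1$. Jensen's inequality therefore gives
$$
\mathbb E[K(U_j)^{a_j}\mid Y]\le\mathbb E[K(U_{j+1})^{a_{j+1}}\mid Y],\qquad 0\le j<m .
$$
It follows that $\mathbb E[K(V)^{1/2}\mid Y]\le K(Y)=1/\varphi(Y)$. By Markov's inequality,
$$
\mathbb P\big(A\in G,\ K(V)>t\mid Y\big)\le\min\Big\{\varphi(Y),\frac{t^{-1/2}}{\varphi(Y)}\Big\}\le t^{-1/4}.\qquad\square
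$$

### 3.1 Witnesses of Logarithmic Size

Let $\mathcal W$ be a measurable family of samples, which we call *witnesses*. A sample is $\mathcal W$*-free* if none of its subsamples lies in $\mathcal W$. For sizes $\mathbf m=(m_1,\dots,m_M)$, put
$$
F(\mathcal W)=\sum_{j=1}^M\mathbb P\big(Z_{[m_j]}\text{ is good and }\mathcal W\text{-free}\big).
$$
A teacher can succeed only if the data contain a witness, or if one of the candidates is good without containing one. The best bound of this kind that uses small witnesses is
$$
\Pi_\varepsilon(n,M)=\max_{\mathbf m\in[n]^M}\ \inf_{\mathcal W}\ \Big[\mathbb P\big(Z_{[n]}\text{ is not }\mathcal W\text{-free}\big)+F(\mathcal W)\Big],
$$
where the members of $\mathcal W$ have at most $8\log_2M$ points.

**Theorem 1 (Characterization).** *For every learner, distribution, level $\varepsilon$, sample size $n$ and budget $M\ge2$,*
$$
p_\varepsilon(n,M)\ \le\ \Pi_\varepsilon(n,M)\ \le\ p_\varepsilon(20n,M^{66})+\frac2M .
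$$
*The second inequality already holds for random search.*

*Proof.* Subsamples of a $\mathcal W$-free sample are $\mathcal W$-free. The first inequality is therefore a union bound with $m_j=|S_j|$.

For the second, fix a maximizing $\mathbf m$ and set $t=M^8$. Let $V,W$ be independent i.i.d. samples of a common size $v\ge10n$, and define
$$
\mathcal H_V=\big\{D:\ 2^{|D|}\le t\,\varphi_{m_j}(V+D)\text{ for some }j\big\}.
$$
Members of $\mathcal H_V$ have at most $8\log_2M$ points. Applying Proposition 1 to each $m_j$ gives
$$
\mathbb E\,F(\mathcal H_V)\le Mt^{-1/4}=1/M.\tag{2}
$$

Let $\mathcal A$ be the event that $W$ has a subsample in $\mathcal H_V$. Put $X=V+W$, and let $\beta$ be the fraction of ordered splits of $X$ into two halves for which $\mathcal A$ holds. By exchangeability, $\mathbb E\beta=\mathbb P(\mathcal A)$.

Lemma 2 gives $\beta\le t^8\sum_j\varphi_{m_j}(X)$. Given $X$, one trial of random search thus succeeds with probability at least $\beta/M^{65}$. Among $M^{66}$ trials, one succeeds with probability at least $1-e^{-M\beta}\ge\beta(1-e^{-M})\ge\beta-1/M$. Hence
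$$
p_\varepsilon(2v,M^{66})\ge\mathbb P(\mathcal A)-1/M.\tag{3}
$$

For every $V$, the family $\mathcal H_V$ is admissible in the definition of $\Pi_\varepsilon$. As $v\ge n$, we have $\Pi_\varepsilon(n,M)\le\mathbb P(\mathcal A\mid V)+F(\mathcal H_V)$. Take expectations, set $v=10n$, and apply (2) and (3). $\square$

The bound $\Pi_\varepsilon$ also covers teachers that are not given by a list. Suppose that a selection rule outputs $m$ points whose law has density at most $M$ with respect to an i.i.d. sample. The same union bound shows that it succeeds with probability at most $\Pi_\varepsilon(n,M)$. Random search therefore matches it, however the rule is computed.

**Corollary 1.** *Let the learner have rate $r_n$, and let $M_n\uparrow\infty$. The learner is super-teachable with budget $M_n^C$ for some $C$ if and only if $\Pi_{\varepsilon_n}(n,M_n^C)\to1$ for some $C$ and some $\varepsilon_n=o(r_n)$.*

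*Proof.* Necessity follows from (1) and $p\le\Pi$. For sufficiency at sample size $N$, apply Theorem 1 with $n=\lfloor N/20\rfloor$. Then $M_n\le M_N$ and $\varepsilon_n=o(r_N)$. $\square$

### 3.2 A First-Moment Criterion

Expected counts are easier to compute than probabilities. Let $\mu_n(\mathcal W)=\sum_j\binom nj\mathbb P(Z_{[j]}\in\mathcal W)$ be the expected number of witnesses among $n$ points. Define
$$
\Lambda_\varepsilon(n,M)=\max_{\mathbf m\in[n]^M}\ \inf_{\mathcal W}\ \big[\mu_n(\mathcal W)+F(\mathcal W)\big],
$$
now with no restriction on the size of witnesses.

**Theorem 2 (First moments suffice).** *We always have $p_\varepsilon(n,M)\le\Lambda_\varepsilon(n,M)$. Conversely, let $M\ge12$ and $J=4+\lfloor\log_2\log_2M\rfloor$. Then*
$$
\Lambda_\varepsilon(n,M)\ge\tfrac12\quad\Longrightarrow\quad p_\varepsilon(64Jn,M^{66})\ge\tfrac12 .
$$
*The factor $J$ cannot be replaced by $o(\log\log M)$, even if the budget in the conclusion is unlimited.*

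*Proof.* The first claim is the union bound from Theorem 1, combined with Markov's inequality.

For the converse, fix an $\mathbf m$ that attains $\Lambda_\varepsilon(n,M)$. Repeat the construction in the proof of Theorem 1 with $v=32Jn$, so that (2) and (3) hold. Given $V$, apply Lemma 3 to $\mathcal H_V$ and $W$ with $k=\lfloor8\log_2M\rfloor$. It yields a random family $\mathcal W$ with $\mathbb E\mu_n(\mathcal W)\le1/8$.

If $\mathcal A$ fails, every member of $\mathcal H_V$ has a subsample in $\mathcal W$, and so $F(\mathcal W)\le F(\mathcal H_V)$. The hypothesis then gives
$$
\tfrac12\,\mathbf 1_{\mathcal A^c}\le\mu_n(\mathcal W)+F(\mathcal H_V).
$$
By (2), $\mathbb P(\mathcal A^c)\le1/4+2/M$. By (3), the success probability is at least $3/4-3/M\ge1/2$.

For sharpness, let $P$ be uniform on $[k]$. Let the learner memorize its sample, let $R$ be the unseen mass, and take $\varepsilon=0$. Choose $n=2k$, $M=\lceil e^k\rceil$ and all $m_j=k$. The only good sample of size $k$ is $[k]$, and it has probability $k!/k^k\ge e^{-k}$.

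If $[k]$ is $\mathcal W$-free, then $F(\mathcal W)\ge1$. Otherwise $\mathcal W$ contains a set of $j\le k$ distinct symbols, and $\mu_n(\mathcal W)\ge\binom{2k}{j}j!/k^j\ge1$. Thus $\Lambda_0(n,M)\ge1$. Any teacher needs all $k$ symbols to occur in the data. By the coupon collector bound, this takes $(1-o(1))k\log k=\Omega(n\log\log M)$ points. $\square$

**Corollary 2.** *Let $M_n\uparrow\infty$ with $M_n\le2^n$. The following two sets of exponents $b>0$ have the same supremum:*

1. *those with $p_{n^{-b}}(n,M_n^C)\to1$ for some $C$;*
2. *those with $\Lambda_{n^{-b}}(n,M_n^C)\ge1/2$ for some $C$ and all large $n$.*

*Proof.* The first set lies in the second. Let $b$ lie in the second. Given $N$ points, put $n=\lfloor N/\log^3N\rfloor$ and apply Theorem 2 on $s=\min\{M_n,\lfloor\log N\rfloor\}$ disjoint blocks. The blocks fit because $J=O(\log n)$. With budget at most $M_N^{66C+1}$, the teacher attains risk $n^{-b}=N^{-b+o(1)}$ with probability at least $1-2^{-s}$. $\square$

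First moments thus determine the best polynomial teaching rate of every learner, at every budget.

### 3.3 Learners Without Influential Sets

Witnesses can be ruled out by bounding the influence of small sets (Broderick et al., 2020; Konrad and Kuschnig, 2025). Let
$$
R_k(T)=\max_{D\subset T,\ |D|\le k}R(T\setminus D)
$$
be the risk after the most harmful deletion of at most $k$ points.

**Theorem 3 (Influence criterion).** *Let $1\le k<m\le n/10$ and $\alpha=\mathbb P(R_k(Z_{[m]})\le\varepsilon)>0$. Random search with sizes $m-k,\dots,m$ and $8^k$ trials finds a good subsample of $Z_{[n]}$ with probability at least $1-2^{1-k/4}/\alpha$.*

*Proof.* Call $V=Z_{[n]}$ *poor* if $\varphi_{m-j}(V)<2^{-k}$ for all $0\le j\le k$. Apply Proposition 1 with $t=2^k$ to the family $G$ of $m$-point samples with $R_k\le\varepsilon$.

Suppose that $2^{|D|}\le t\,\varphi(V+D)$ for some $D$. Then $|D|\le k$, and a uniform $m$-point subsample $S$ of $V+D$ lies in $G$ with probability at least $2^{-k}$. In that case $S\setminus D$ is good. Given its size, $S\setminus D$ is a uniform subsample of $V$. Hence $V$ is not poor.

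Since $A$ and $V$ are independent, Proposition 1 yields $\alpha\,\mathbb P(V\text{ is poor})\le2^{-k/4}$. If $V$ is not poor, all trials fail with probability at most $\exp(-4^k/(k+1))\le2^{-k/4}$. $\square$

**Corollary 3.** *Let the learner have rate $r_n$, with $R(Z_{[n]})>0$ almost surely for each $n$ and $R(Z_{[n]})/r_n\to L$ in distribution. Suppose that, for every fixed $k$,*
$$
R_k(Z_{[n]})-R(Z_{[n]})=o_P(r_n).\tag{4}
$$
*Then the learner is super-teachable with every budget $M_n\to\infty$ if and only if $\mathbb P(L<c)>0$ for all $c>0$.*

*Proof.* Suppose that the condition on $L$ holds. Fix $c$ and $k$, and take $m=\lfloor n/10\rfloor$ and $\varepsilon=2cr_m$. By (4), $\liminf\alpha\ge\mathbb P(L<c)$, and this bound does not depend on $k$. Letting $k$ grow in Theorem 3 shows that $p_{2cr_m}(n,M_n)\to1$ whenever $M_n\to\infty$. A diagonal argument in $c$ gives (1). This direction does not use $R>0$.

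Now suppose that $\mathbb P(L<c)=0$, and put $\eta_n=\max_{m\le n}\mathbb P(R(Z_{[m]})\le cr_n/2)$. For bounded $m$ the probabilities vanish because $R>0$ and $r_n\to0$. For large $m$ they are small because $r_n\le r_m$. Thus $\eta_n\to0$, and any budget $M_n\to\infty$ with $M_n\eta_n\to0$ fails. $\square$

So a learner with a limiting risk can resist teaching only if that limit is bounded away from zero or some constant-size set has non-negligible influence.

## 4 Applications

In this section $R=\|\hat\theta-\theta^*\|$, where $\theta^*$ is the target.

**Asymptotically Linear Learners.** Suppose that $\hat\theta-\theta^*=n^{-1}\sum_i\psi(Z_i)+o_P(n^{-1/2})$ in a separable Hilbert space, with $\mathbb E\psi=0$ and $0<\mathbb E\|\psi\|^2<\infty$. Such a learner is super-teachable with every budget $M_n\to\infty$.

To see this, let $R'$ be the norm of the average of $\psi$. It satisfies (4), because $\max_i\|\psi(Z_i)\|=o_P(\sqrt n)$. Its limit is the norm of a centered Gaussian vector, and such a vector lies in any ball around zero with positive probability. For fixed $c$ and $k$, the proof of Corollary 3 uses $8^k$ subsamples, each an i.i.d. sample of size about $n/10$. Thus $R-R'=o_P(n^{-1/2})$ on all of them, and the proof carries over to $R$. The classical conditions for asymptotic normality of M-estimators provide such an expansion.

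**Asymptotic Normality Is Not Enough.** Let $P=\mathcal N(\theta^*,I_2)$, and let $\hat\theta$ be the *medoid*, the data point that minimizes the sum of squared distances to the sample.

**Proposition 2.** *The medoid satisfies $\sqrt n(\hat\theta-\theta^*)\to\mathcal N(0,2I_2)$ and is not super-teachable.*

*Proof.* The medoid equals the mean $\bar Z$ plus the shortest residual $Z_i-\bar Z$. The residuals are independent of $\bar Z$ and jointly rotation invariant. Any $j<n$ of them are centered Gaussian with covariance $(I_j-\mathbf 1\mathbf 1'/n)\otimes I_2$.

Hence the number of residuals of length at most $s/\sqrt n$ has $j$-th factorial moment tending to $(s^2/2)^j$. It is asymptotically Poisson, and it is zero with probability tending to $e^{-s^2/2}$. So $\sqrt n$ times the shortest residual tends to $\mathcal N(0,I_2)$, which proves the limit.

Take as witnesses the single points within distance $\varepsilon$ of $\theta^*$. Every good sample contains one, so $\Lambda_\varepsilon(n,M)\le n\varepsilon^2/2$ for all $M$. This vanishes for $\varepsilon=o(n^{-1/2})$. $\square$

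**Minimizing the 0–1 Loss.** Let $\hat\theta$ minimize the total empirical loss, for a loss with values in $[0,1]$. We say that the problem has *cube-root asymptotics* if every sequence $\theta_n$ with total loss within a constant of the minimum satisfies
$$
n^{1/3}\|\theta_n-\theta^*\|\to\|\zeta\|\ \text{ in distribution},\qquad\zeta=\arg\max_s\big[\Gamma(s)-\tfrac12s'Qs\big].
$$
Here $Q$ is positive definite and the maximizer is almost surely unique. The process $\Gamma$ is nonzero, continuous, centered and Gaussian, has stationary increments, and satisfies $\Gamma(\lambda\,\cdot)\overset d=\sqrt\lambda\,\Gamma$ for $\lambda>0$. Kim and Pollard (1990, Theorem 1.1 and Example 6.4) obtain a limit of this form for the maximum score estimator, which minimizes the 0–1 loss over halfspaces under label noise.

**Proposition 3.** *Under cube-root asymptotics, $\hat\theta$ is super-teachable with every budget $M_n\to\infty$.*

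*Proof.* A minimizer computed after deleting $k$ points has total loss within $k$ of the minimum on the full sample. This includes the most harmful deletion, so $n^{1/3}R_k$ and $n^{1/3}R$ have the same limit law. Since $R_k\ge R$, the difference $\arctan(n^{1/3}R_k)-\arctan(n^{1/3}R)$ is nonnegative with vanishing mean. Together with tightness, this gives (4). Lemma 4 verifies the remaining conditions for the sufficiency part of Corollary 3. $\square$

**High-Dimensional Least Squares.** Let $x\sim\mathcal N(0,I_d)$ and $y=x'\theta^*+\xi$, with independent standard Gaussian noise $\xi$. The learner is ordinary least squares, and $R=\infty$ on samples with fewer than $d$ points. Write $\gamma=d/n$ and $\varepsilon=\tau\sqrt\gamma$.

**Proposition 4.** *We have $p_\varepsilon(n,M)\le M(3\tau)^d$. There are absolute constants $C,\gamma_0>0$ such that, if $\gamma\le\gamma_0$ and $C\sqrt\gamma\log^2(1/\gamma)\le\tau\le1/2$, random search with budget $\tau^{-Cd}$ succeeds with probability at least $1-\tau^d$. Along any sequence with $d\le n/2$, least squares is super-teachable if and only if $d=o(n)$.*

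*Proof.* On $m\ge d$ points, $R^2$ has the law of $\|g\|^2/\chi$, with independent $g\sim\mathcal N(0,I_d)$ and $\chi\sim\chi^2_{m-d+1}$. Bounding the Gaussian density by its maximum gives $\mathbb P(\|g\|\le s)\le(es^2/d)^{d/2}$. Also, $\mathbb E\chi^{d/2}\le(\mathbb E\chi^d)^{1/2}\le(2n)^{d/2}$ for $m\le n$. Hence $\mathbb P(R\le\varepsilon)\le(3\tau)^d$, and a union bound gives the first claim.

For the second, take $m=\lfloor n/10\rfloor$. If $\chi\ge n/20$ and all $|g_i|\le\tau/9$, then $R\le\varepsilon/2$. For small $\gamma_0$, this shows that
$$
\mathbb P(R\le\varepsilon/2)\ge\tfrac12(\tau/12)^d\ge2\tau^{7d}.
$$
Put $k=\lceil36d\log_2(1/\tau)\rceil$ and $\sigma=16k\log(em/k)$. Since $\tau\ge\sqrt\gamma$, we have $\sigma=O(n\gamma\log^2(1/\gamma))$. In particular, $\sigma\le m/4$ for small $\gamma_0$.

An $a\times b$ standard Gaussian matrix with $a\ge b$ has largest singular value at most $\sqrt a+\sqrt b+s$ and smallest at least $\sqrt a-\sqrt b-s$. Each bound fails with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). With a union bound over the $k$-point sets, the design $\mathbf X$ and the noise vector $\boldsymbol\xi$ therefore satisfy
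$$
\lambda_{\min}(\mathbf X'\mathbf X)\ge m/2,\qquad\big\|[\mathbf X_D\ \ \boldsymbol\xi_D]\big\|_{\mathrm{op}}^2\le\sigma\ \text{ for all }|D|\le k,
$$
except with probability $2e^{-k}\le\tau^{7d}$.

The exact influence formula of Konrad and Kuschnig (2025, Proposition 1) states that
$$
\hat\theta-\hat\theta_{-D}=(\mathbf X_{-D}'\mathbf X_{-D})^{-1}\mathbf X_D'\mathbf r_D ,
$$
where $\mathbf r_D=\boldsymbol\xi_D-\mathbf X_D(\hat\theta-\theta^*)$ are the residuals on $D$. On the event above, and when $R\le\varepsilon/2$, this vector has norm at most $(4/m)\cdot2\sigma$. That is at most $\varepsilon/2$ for large $C$.

Thus $\alpha\ge\tau^{7d}$ in Theorem 3. Random search has budget $8^k\le\tau^{-111d}$ and fails with probability at most $2\tau^{2d}\le\tau^d$.

Finally, the full-sample risk has order $\sqrt\gamma$ in probability. If $\gamma\to0$, take $\tau=\gamma^{1/4}$. If $\gamma$ stays away from zero along a subsequence, then $2^n(3\tau)^d\to0$ along it for a small constant $\tau$. $\square$

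## 5 Discussion

Up to the stated changes in sample size and budget, every impossibility result for teaching has a proof of one form. It names a family of small witnesses, shows that they are usually absent, and shows that good samples without them are rare. The endpoint estimator and the medoid need one-point witnesses. Least squares in proportional dimension needs none.

**Limitations and Future Work.** Theorem 1 is informative when $\log M$ is small compared with $n$, which includes all polynomial budgets. At $M=2^n$ its size restriction is void. There, Theorem 2 amounts to the Park–Pham theorem for i.i.d. samples and leaves a factor $\log n$ in the sample size. Our example shows that this factor cannot be removed from the criterion.

We have not optimized the exponent $66$. The budget also differs from running time, since a teacher who exploits the structure of the learner may search a large list quickly.

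**Broader Implications.** The function $R$ need not measure accuracy. It can be the distance to any conclusion that an analyst would like to report. Theorem 3 then says that an outcome with probability $\alpha$ on fresh data, if it survives $O(\log(2/\alpha))$ deletions, can usually be produced from one dataset ten times as large by trying $\mathrm{poly}(1/\alpha)$ random subsamples. Robustness to deleting a few points therefore gives no protection against selective subsampling.

## 6 Conclusion

We characterized super-teachability for arbitrary learners through two obstructions, rare small witnesses and rare good samples. When neither is present, random search succeeds. For learners without influential sets of constant size, a slowly growing number of trials suffices exactly when the limiting risk comes arbitrarily close to zero.

## A1 Lemmata for Counting Subsamples

In this section, $\varphi$ refers to a fixed family $G$ of $m$-point samples. The first lemma is a fixed-size version of Chang's inequality (compare Impagliazzo et al., 2014).

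**Lemma 1.** *Let $|H|\ge10m$ and $\varphi(H)>0$, and put $x_i=1-\varphi(H\setminus i)/\varphi(H)$. Then*
$$
-\tfrac19\le x_i\le1,\qquad\sum_{i\in H}x_i=0,\qquad\sum_{i\in H}x_i^2\le\tfrac52\log\frac1{\varphi(H)} .
$$

*Proof.* Let $S$ be uniform among the $m$-point subsamples of $H$ that lie in $G$. Put $\pi_i=\mathbb P(i\in S)$ and $q=m/|H|\le1/10$. Counting gives $\varphi(H\setminus i)=\varphi(H)(1-\pi_i)/(1-q)$, so $x_i=(\pi_i-q)/(1-q)$. As $\sum_i\pi_i=m$, the first two claims follow.

Let $S'$ be uniform among all $m$-point subsamples of $H$. The nonnegative numbers $\pi_i/q$ have average one, so Maclaurin's inequality gives $\mathbb E\prod_{i\in S'}(\pi_i/q)\le1$. By Jensen's inequality,
$$
\sum_i\pi_i\log\frac{\pi_i}q=\mathbb E\log\prod_{i\in S}\frac{\pi_i}q\le\log\Big(\frac1{\varphi(H)}\,\mathbb E\prod_{i\in S'}\frac{\pi_i}q\Big)\le\log\frac1{\varphi(H)} .
$$
The function $\pi\log(\pi/q)-\pi+q$ vanishes with its derivative at $q$, and its second derivative is at least one on $(0,1]$. It is therefore at least $(\pi-q)^2/2$ on $[0,1]$. Sum over $i$ and use $2/(1-q)^2\le5/2$. $\square$

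**Lemma 2.** *Let $|X|=2v$ with $v\ge10m$, and let $t\ge1$. Let $\beta$ be the fraction of $v$-point subsamples $V\subset X$ for which some $D\subset X\setminus V$ satisfies $2^{|D|}\le t\,\varphi(V+D)$. Then $\beta\le t^8\varphi(X)$.*

*Proof.* For each such $V$, choose $D\subset X\setminus V$ to minimize $2^{|D|}/\varphi(V+D)$, and put $H=V+D$. Then $\varphi(H)\ge1/t$. By minimality, every $i\in D$ has $\varphi(H\setminus i)\le\varphi(H)/2$, that is, $x_i\ge1/2$.

By Lemma 1, at most $s=\lfloor10\log t\rfloor$ points of $H$ have this property, and $H$ determines them. A given $H$ of size $v+j$ therefore arises from at most $\binom sj$ choices of $V$.

The average of $\varphi(H)$ over all $H\subset X$ of size $v+j$ equals $\varphi(X)$. By Markov's inequality, at most $t\varphi(X)\binom{2v}{v+j}\le t\varphi(X)\binom{2v}v$ of them satisfy $\varphi(H)\ge1/t$. Summing over $j$ gives $\beta\le2^st\varphi(X)\le t^8\varphi(X)$. $\square$

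## A2 Lemma for Small Witnesses

This is the minimal-fragment argument of Park and Pham (2024). We include it because we need it for i.i.d. samples from a general space.

**Lemma 3.** *Let $\mathcal H$ be a measurable family of samples with at most $k\ge1$ points each. Let $W$ be an i.i.d. sample of size at least $32n(\lfloor\log_2k\rfloor+1)$. There is a family $\mathcal W$, depending on $W$, with $\mathbb E\mu_n(\mathcal W)\le1/8$ and the following property. If $W$ is $\mathcal H$-free, then every member of $\mathcal H$ has a subsample in $\mathcal W$.*

*Proof.* Put $r=\lfloor\log_2k\rfloor+1$, and take disjoint blocks $W_1,\dots,W_r$ of $W$, each of size $w=32n$. Set $\mathcal H_0=\mathcal H$, $k_0=k$ and $k_i=\lfloor k_{i-1}/2\rfloor$, so that $k_1>\dots>k_r=0$.

In round $i$, call $T$ a *fragment* if $T+W'\in\mathcal H_{i-1}$ for some $W'\subset W_i$. Call it *minimal* if no proper subsample of $T$ is a fragment. Put the minimal fragments with more than $k_i$ points into $\mathcal W$, and let the other minimal fragments form $\mathcal H_i$.

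Every member of $\mathcal H_{i-1}$ is a fragment, so it has a subsample in $\mathcal W\cup\mathcal H_i$. Every member of $\mathcal H_i$ can be completed to a member of $\mathcal H$ by points of $W_1,\dots,W_i$. The family $\mathcal H_r$ contains at most the empty sample, so it has no members when $W$ is $\mathcal H$-free. This proves the stated property.

To bound the expected count, condition on the blocks before round $i$. Let $T$ be a fresh i.i.d. sample of size $j$. We can generate $(T,W_i)$ by drawing $w+j$ points $Y$ and marking $j$ of them uniformly at random as $T$.

If $Y$ is $\mathcal H_{i-1}$-free, then $T$ is not a fragment. Otherwise, fix a subsample $I\subset Y$ in $\mathcal H_{i-1}$ before marking. Then $T\cap I$ is a fragment, so $T$ can be a minimal fragment only if $T\subset I$. This has probability at most $\binom{k_{i-1}}j/\binom{w+j}j$.

Since $\binom nj/\binom{w+j}j\le32^{-j}$ and $k_{i-1}\le2k_i+1$, round $i$ contributes at most
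$$
\sum_{j>k_i}\binom{k_{i-1}}j32^{-j}\le2^{k_{i-1}}32^{-(k_i+1)}\le\tfrac12\,8^{-(k_i+1)}
$$
to $\mathbb E\mu_n(\mathcal W)$. The $k_i$ are distinct, so the total is at most $1/14$. $\square$

## A3 Lemma for Cube-Root Limits

**Lemma 4.** *The maximizer $\zeta$ in Section 4 satisfies $\mathbb P(\zeta=0)=0$ and $\mathbb P(\|\zeta\|<c)>0$ for all $c>0$.*

*Proof.* Along some line through the origin, $\Gamma$ is a nonzero multiple of Brownian motion. It almost surely exceeds the parabola $\frac12s'Qs$ at points near zero, so $\zeta\ne0$.

By scaling, $\mathbb E\sup_{\|s\|\le2^j}|\Gamma(s)|=O(2^{j/2})$. The Borel–Cantelli lemma then gives $\Gamma(s)=o(\|s\|)$ at infinity, almost surely. Hence
$$
u(h)=\max_s\big[\Gamma(s)-\tfrac12(s-h)'Q(s-h)\big]
$$
is continuous and grows sublinearly.

Fix $\eta>0$, and let $h_0$ maximize $u(h)-\eta\|h\|$. For any maximizer $s_0$ in the definition of $u(h_0)$,
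$$
(s_0-h_0)'Q(h-h_0)-\tfrac12(h-h_0)'Q(h-h_0)\le u(h)-u(h_0)\le\eta\|h-h_0\| .
$$
Letting $h\to h_0$ from all directions gives $\|Q(s_0-h_0)\|\le\eta$.

As $h\to h_0$, the maximizers for $u(h)$ stay bounded and accumulate only at maximizers for $u(h_0)$. So, almost surely, there is a rational $h$ whose maximizers all satisfy $\|Q(s-h)\|<2\eta$. Some fixed rational $h$ must have this property with positive probability. By stationarity of increments, the maximizer at $h$, minus $h$, has the law of $\zeta$. Thus $\mathbb P(\|Q\zeta\|<2\eta)>0$ for every $\eta>0$. $\square$
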